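\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normf}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\normtr}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\sval}{\mathfrak{s}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\ltworat}{\ell^2_{\mathcal{R}}}
\newcommand{\lonerat}{\ell^1_{\mathcal{R}}}
\newcommand{\hn}{\hat{n}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\A}{\mat{A}}
\newcommand{\hA}{\hat{\mat{A}}}
\newcommand{\B}{\mat{B}}
\newcommand{\mC}{\mat{C}}
\newcommand{\mD}{\mat{D}}
\newcommand{\mE}{\mat{E}}
\newcommand{\mF}{\mat{F}}
\newcommand{\mG}{\mat{G}}
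\newcommand{\mH}{\mat{H}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mJ}{\mat{J}}
\newcommand{\mK}{\mat{K}}
\newcommand{\mM}{\mat{M}}
\newcommand{\mN}{\mat{N}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mQ}{\mat{Q}}
\newcommand{\mR}{\mat{R}}
\newcommand{\mS}{\mat{S}}
\newcommand{\mT}{\mat{T}}
\newcommand{\mU}{\mat{U}}
\newcommand{\mV}{\mat{V}}
\newcommand{\mX}{\mat{X}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\mZ}{\mat{Z}}
\newcommand{\mzero}{\mat{0}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\mGa}{\boldsymbol{\Gamma}}
\newcommand{\vh}{\mat{h}}
\newcommand{\vv}{\mat{v}}
\newcommand{\vy}{\mat{y}}
\newcommand{\vz}{\mat{z}}
\newcommand{\azero}{\boldsymbol{\alpha}_0}
\newcommand{\ainf}{\boldsymbol{\alpha}_{\infty}}
\newcommand{\hazero}{\hat{\boldsymbol{\alpha}}_0}
\newcommand{\hainf}{\hat{\boldsymbol{\alpha}}_{\infty}}
\newcommand{\bzero}{\boldsymbol{\beta}_0}
\newcommand{\binf}{\boldsymbol{\beta}_{\infty}}

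\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Branching Number of a Rational Series and a Sharp Bound for
Approximate Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how well a square-summable rational series $f$ over $k$ letters can be
approximated in $\ell^2$ by a weighted finite automaton (WFA) with $\hn$ states.
Balle, Panangaden and Precup bounded the error in terms of the whole tail
$\sval_{\hn+1}, \sval_{\hn+2}, \ldots$ of Hankel singular values of $f$. We show
that only an initial window of this tail matters. Its length is an efficiently
computable invariant $m \leq (k-1)\hn + 1$ of $f$ and $\hn$, which we call the
\emph{branching number}.
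We prove the following:
(1) some WFA with $\hn$ states has squared error at most
$\sval_{\hn+1}^2 + \cdots + \sval_{\hn + \lceil m \rceil}^2$;
(2) this is best possible for every $k$, every $\hn$, every integer $m$ in the
above range, and every finite tail; and
(3) truncating the singular value automaton gives squared error at most
$32\, m\, \sval_{\hn+1}^2 + 8 (m/\hn) \sum_{i > \hn} \sval_i^2$.

The first result is an existence theorem. A polynomial-time algorithm achieves,
to any prescribed accuracy, the same bound with $\hn$ more terms. For series that
do not depend on the order of the letters, over a fixed alphabet, we show that
$m = O(\hn^{1-1/k})$. When the singular values of such a series decay
polynomially, (1) and (3) improve the known rate by a power of $\hn$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the price of making a weighted automaton smaller than its
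minimal size. Let $f$ be a square-summable rational series of rank $n$ over $k$
letters, with Hankel singular values $\sval_1 \geq \cdots \geq \sval_n$, and let
$0 < \hn < n$. We look for a series $\hat f$, realized by a WFA with $\hn$
states, for which $\norm{f - \hat f}_2$ is small. Our results are stated in terms
of a number $m \in [1, (k-1)\hn+1]$, the branching number of $f$ at order $\hn$.
They are the following.
\begin{itemize}
\item There exists an $\hat f$ whose squared error is at most the sum of the
first $\lceil m \rceil$ discarded squared singular values
(Theorem~\ref{thm:main}). In particular, with $\sval_i = 0$ for $i > n$,
\begin{equation}\label{eq:alphabet}
\norm{f - \hat f}_2^2 \leq \sval_{\hn+1}^2 + \cdots + \sval_{k\hn+1}^2 \enspace.
\end{equation}

\item For integer $m$ this bound is optimal, whatever the values of the
discarded singular values (Theorem~\ref{thm:sharp}).

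\item Two polynomial-time algorithms obey weaker bounds governed by $m$. One is
a semidefinite program, which lengthens the window by $\hn$ terms
(Theorem~\ref{thm:sdp}). The other is the original truncation algorithm
(Theorem~\ref{thm:trunc}).
\end{itemize}

The problem was posed by Balle, Panangaden and Precup~\cite{BPP15}. They
introduced the singular value automaton (SVA) and the algorithm
\FuncSty{SVATruncation}, which keeps its first $\hn$ states. For absolutely
summable $f$, and under a spectral radius assumption, their main theorem states
that
\begin{equation}\label{eq:bpp15}
\norm{f - \hat f}_2^2 \leq C_f \sqrt{\sval_{\hn+1} + \cdots + \sval_n} \enspace,
\end{equation}
with $C_f$ depending on $f$. They later proved \cite[Theorem~7.1]{BPP19} that for
every square-summable rational $f$ the same algorithm satisfies
\begin{equation}\label{eq:bpp19}
\norm{f - \hat f}_2^2 \leq \sval_{\hn+1}^2 + \cdots + \sval_n^2 \enspace.
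\end{equation}
This implies \eqref{eq:bpp15}, and it is the best published bound of this kind
for general alphabets that we know of.

More is known over a single letter. There the theorem of Adamyan, Arov and Krein
(AAK) \cite{AAK} provides an $\hat f$ whose Hankel matrix is within
$\sval_{\hn+1}$ of that of $f$ in operator norm, and therefore
\begin{equation}\label{eq:aak}
\norm{f - \hat f}_2^2 \leq \sval_{\hn+1}^2 \enspace.
\end{equation}
Algorithms for one-letter WFA based on this theorem appear in
\cite{BLPPR21,LBPR24}. An extension to several letters is explored in
\cite{LPR22}, where the construction of an approximation is left open. In system
identification, which also corresponds to one letter, Kung~\cite{Kung} bounded
the squared error of a truncation method by a quantity of order
$\hn \sval_{\hn+1}^2$.

Inequality \eqref{eq:alphabet} has the known bounds as its two extreme cases: it
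is \eqref{eq:aak} when $k = 1$, and it is \eqref{eq:bpp19} when
$k \hn + 1 \geq n$. The alphabet size, however, only describes the worst case.
The branching number can be much smaller than $\hn$ over any alphabet. For
instance, it is $O(\hn^{1-1/k})$ for fixed $k$ if $f$ ignores the order of the
letters, as mixtures of unigram models do. For such series we obtain faster rates
than those given by \eqref{eq:bpp19}, or by any bound of order
$\hn \sval_{\hn+1}^2$.

Our existence proof is topological, and it has precedents in one complex
variable. The best one-letter $\ell^2$ error is the minimum norm of the image of
a Blaschke product of degree at most $\hn$ under the Hankel operator (see
\cite[Section~4]{BBCCZ}). Fisher and Micchelli~\cite{FM80} used Borsuk's theorem
to find such a product in the kernel of $\hn$ given functionals.
Lemma~\ref{lem:fixed} below can be read as a noncommutative counterpart of their
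statement, with a different proof. Fixed points were also used by Treil and
Volberg~\cite{TV94} to prove theorems of AAK type.

Section~\ref{sec:background} fixes notation and recalls the facts we need about
the SVA. Section~\ref{sec:branching} defines and estimates the branching number.
The upper bounds are in Section~\ref{sec:approxmin}, except that the analysis of
\FuncSty{SVATruncation} is postponed to Appendix~\ref{sec:proof}.
Section~\ref{sec:discuss} proves optimality and extends \eqref{eq:alphabet} to
series that are not rational. Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

\subsection{Notation for Matrices}

Vectors and matrices are set in bold. We write $\norm{\cdot}$ for the Euclidean
norm and the operator norm, $\normf{\cdot}$ for the Frobenius norm, and
$\normtr{\cdot}$ for the trace norm. The Moore--Penrose inverse of $\mM$ is
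$\mM^+$. For symmetric matrices, $\mM \preceq \mN$ means that $\mN - \mM$ is
positive semidefinite. We put $x_+ = \max\{x,0\}$ and
$\mPi = [\mI_{\hn} \; \mzero] \in \R^{\hn \times n}$. Standard matrix
inequalities can be found in \cite{Bhatia}.

The following elementary fact is used several times. If
$a_1 \geq a_2 \geq \cdots \geq 0$, and $c_j \in [0,1]$ satisfy
$\sum_j c_j \leq \mu$, then
\begin{equation}\label{eq:knapsack}
\sum_j a_j c_j \leq a_1 + \cdots + a_{\lfloor \mu \rfloor}
+ (\mu - \lfloor \mu \rfloor)\, a_{\lfloor \mu \rfloor + 1} \enspace.
\end{equation}

\subsection{Weighted Automata and Hankel Matrices}

Let $\Sigma = \{\sigma_1, \ldots, \sigma_k\}$ and let $\lambda$ be the empty
string. A WFA $A = \langle \azero, \ainf, \{\A_\sigma\} \rangle$ with real
weights realizes the series $f_A(x) = \azero^\top \A_x \ainf$, where
$\A_x = \A_{x_1} \cdots \A_{x_t}$. Such series are called rational. The spaces of
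absolutely summable and square-summable rational series are $\lonerat$ and
$\ltworat$. The Hankel matrix of $f : \sstar \to \R$ is $\mH_f(p,s) = f(ps)$. Its
rank, written $\rank(f)$, is finite exactly when $f$ is rational, and it then
equals the least number of states needed to realize $f$ \cite{BR11}.

Let $f \in \ltworat$ have rank $n$. We use the following results from
\cite{BPP15} and \cite[Sections~3--6]{BPP19}. The matrix $\mH_f$ is a bounded
operator on $\ell^2$. It therefore has a reduced singular value decomposition
(SVD) $\mH_f = \mU \mD \mV^\top$ with $\mD = \diag(\sval_1, \ldots, \sval_n)$.
There is a minimal WFA for $f$, the SVA, for which $\azero^\top \A_p$ is row $p$
of $\mU \mD^{1/2}$ and $(\A_s \ainf)^\top$ is row $s$ of $\mV \mD^{1/2}$. It can
be computed in polynomial time from any minimal WFA for $f$. As in those papers,
running times count arithmetic operations and treat decompositions of finite
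matrices as exact.

We work with a rescaled SVA, the automaton
$B = \langle \bzero, \binf, \{\B_\sigma\} \rangle$ given by
\begin{equation}\label{eq:rescale}
\bzero = \mD^{1/2} \azero \enspace, \qquad
\binf = \mD^{-1/2} \ainf \enspace, \qquad
\B_\sigma = \mD^{-1/2} \A_\sigma \mD^{1/2} \enspace.
\end{equation}
It also realizes $f$. Its forward and backward vectors
$\vh_p = \B_p^\top \bzero$ and $\vv_s = \B_s \binf$ are the transposed rows of
$\mU \mD$ and $\mV$. Hence
\begin{equation}\label{eq:gram}
\sum_{p} \vh_p \vh_p^\top = \mD^2 \enspace, \qquad
\sum_{s} \vv_s \vv_s^\top = \mI \enspace.
\end{equation}
For any $n \times n$ matrix $\mX$ define
\begin{equation*}
\cE(\mX) = \binf \binf^\top + \sum_\sigma \B_\sigma \mX \B_\sigma^\top \enspace.
\end{equation*}
This affine map preserves the order $\preceq$. Splitting off the last letter of
$p$ and the first letter of $s$ in \eqref{eq:gram} gives
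\begin{equation}\label{eq:stein}
\mD^2 = \bzero \bzero^\top + \sum_\sigma \B_\sigma^\top \mD^2 \B_\sigma
\enspace, \qquad \cE(\mI) = \mI \enspace.
\end{equation}
The second equation implies $\norm{\binf} \leq 1$ and $\norm{\B_\sigma} \leq 1$.

\section{The Branching Number}\label{sec:branching}

By \eqref{eq:stein} we always have $\sum_\sigma \B_\sigma \B_\sigma^\top \preceq
\mI$. Our invariant measures how far this inequality fails when the two factors
are exchanged.

\begin{definition}
Let $f \in \ltworat$ have rank $n$, and let $\gamma_1 \geq \cdots \geq \gamma_n$
be the eigenvalues of $\mGa = \sum_\sigma \B_\sigma^\top \B_\sigma$. For
$0 < \hn < n$, the \emph{branching number} of $f$ at order $\hn$ is
\begin{equation*}
m_{\hn}(f) = 1 + \sum_{i=1}^{\hn} (\gamma_i - 1)_+ \enspace.
\end{equation*}
\end{definition}

A different choice of SVD conjugates $B$ by an orthogonal matrix, so $m_{\hn}(f)$
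depends only on $f$ and $\hn$. It is obtained from the SVA by one symmetric
eigenvalue computation.

The next result gives three estimates, the second of which explains the name. We
call $f$ \emph{commutative} if permuting the letters of $x$ never changes $f(x)$.

\begin{proposition}\label{prop:branching}
Let $f \in \ltworat$, $0 < \hn < \rank(f)$, and $m = m_{\hn}(f)$.
\begin{enumerate}
\item We have $1 \leq m \leq (k-1)\hn + 1$.
\item Suppose $f$ is supported on a suffix-closed set $S$, and let $\deg(s)$ be
the number of letters $\sigma$ with $\sigma s \in S$. Then
$m \leq 1 + \sum_{s \in S} (\deg(s) - 1)_+$.
\item If $f$ is commutative and $\hn \leq \binom{J+k-1}{k}$ for an integer
$J \geq 1$, then $m \leq \binom{J+k-1}{k-1}$. Thus $m \leq c_k \hn^{1-1/k}$ with
$c_k$ depending only on $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim holds because $\norm{\B_\sigma} \leq 1$ gives $\gamma_1 \leq k$.

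For $g \in \ell^2$, let $\sigma \cdot g$ be the function that maps $\sigma s$ to
$g(s)$ and vanishes on strings not starting with $\sigma$. For $\vy \in \R^n$,
equation \eqref{eq:gram} gives
$\mV^\top (\sigma \cdot \mV \vy) = \sum_s \vv_{\sigma s} \vv_s^\top \vy =
\B_\sigma \vy$. Let $\cH$ be a closed subspace of $\ell^2$ containing the rows of
$\mH_f$, and hence the columns of $\mV$. With $P_{\cH}$ the orthogonal projection
onto $\cH$, we get
\begin{equation*}
\vy^\top \mGa \vy \leq \sum_\sigma \norm{P_{\cH} (\sigma \cdot \mV \vy)}_2^2
\enspace.
\end{equation*}
Suppose that $\cH$ has an orthonormal basis $(u_\nu)$ and there are numbers
$d_\nu$ such that
\begin{equation}\label{eq:diagform}
\sum_\sigma \norm{P_{\cH}(\sigma \cdot g)}_2^2 =
\sum_\nu d_\nu \langle g, u_\nu \rangle^2 \qquad \text{for all } g \in \cH
\enspace.
\end{equation}
Let $\vy_1, \ldots, \vy_r$ be orthonormal eigenvectors of $\mGa$ for those
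$\gamma_i$ with $i \leq \hn$ that exceed $1$. The numbers
$c_\nu = \sum_{i \leq r} \langle \mV \vy_i, u_\nu \rangle^2$ lie in $[0,1]$ and
add up to $r \leq \hn$, and $m - 1 \leq \sum_\nu (d_\nu - 1) c_\nu$. By
\eqref{eq:knapsack}, $m - 1$ is at most the sum of the $\hn$ largest values of
$(d_\nu - 1)_+$.

For the second claim, let $\cH$ consist of the square-summable functions
supported on $S$. The indicator functions of single strings satisfy
\eqref{eq:diagform} with $d_s = \deg(s)$.

For the third claim, let $\cH$ consist of the commutative functions in $\ell^2$.
Given a vector of letter counts $\nu$ with total $|\nu|$, let $N_\nu$ be the
number of strings with these counts and let $u_\nu$ be their normalized indicator
function. If $\nu'$ is obtained by adding one to $\nu_\sigma$, then
\begin{equation*}
P_{\cH}(\sigma \cdot u_\nu) = \sqrt{\frac{N_\nu}{N_{\nu'}}} \; u_{\nu'}
= \sqrt{\frac{\nu_\sigma + 1}{|\nu| + 1}} \; u_{\nu'} \enspace.
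\end{equation*}
For fixed $\sigma$ these vectors are orthogonal, so \eqref{eq:diagform} holds
with $d_\nu - 1 = (k-1)/(|\nu|+1)$. There are $\binom{j+k-1}{k-1}$ vectors $\nu$
with $|\nu| = j$, and $\binom{J+k-1}{k} \geq \hn$ with $|\nu| < J$. Therefore
\begin{equation*}
m - 1 \leq \sum_{j < J} \binom{j+k-1}{k-1} \frac{k-1}{j+1}
= \sum_{j < J} \left[ \binom{j+k}{k-1} - \binom{j+k-1}{k-1} \right]
= \binom{J+k-1}{k-1} - 1 \enspace.
\end{equation*}
The last assertion follows by taking $J = \lceil (k!\, \hn)^{1/k} \rceil$.
\end{proof}

\section{Approximate Minimization of WFA}\label{sec:approxmin}

Set $\sval_i = 0$ for $i > n$. For real $\mu \geq 0$, the \emph{window} of length
$\mu$ is
\begin{equation*}
W(\mu) = \sval_{\hn+1}^2 + \cdots + \sval_{\hn + \lfloor \mu \rfloor}^2
+ (\mu - \lfloor \mu \rfloor)\, \sval_{\hn + \lfloor \mu \rfloor + 1}^2 \enspace.
\end{equation*}
It is at most $\mu \sval_{\hn+1}^2$, and at most the right-hand side of
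\eqref{eq:bpp19}.

\subsection{The Sharp Bound}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f \in \ltworat$, $0 < \hn < \rank(f)$, and $m = m_{\hn}(f)$. There is a WFA
with $\hn$ states realizing a series $\hat f$ such that
\begin{equation*}
\norm{f - \hat f}_2^2 \leq W(m) \leq \sval_{\hn+1}^2 + \cdots + \sval_{k\hn+1}^2
\enspace.
\end{equation*}
\end{theorem}

The automaton in this theorem cannot always be the truncated SVA. Over
$\Sigma = \{a\}$, let $f(\lambda) = 3/2$, $f(aa) = 1$, and $f = 0$ elsewhere. The
singular values are $2$, $1$ and $1/2$, and the leading left and right singular
vectors are both $(2,0,1,0,\ldots)/\sqrt{5}$. Truncation to one state gives the
series with value $8/5$ at $\lambda$ and zero elsewhere. Its squared error is
$1.01$, while $W(m) = 1$.

The proof has two steps. The first reduces the construction of an automaton to a
matrix inequality with a rank constraint. Reductions of this type are common in
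control theory (see e.g.\ \cite{Gri95}), and ours rests on the factorization
argument of Douglas~\cite{Douglas}.

\begin{lemma}\label{lem:certificate}
Let $\mF \in \R^{n \times \hn}$ and $\mT \succeq \mzero$ satisfy
$\cE(\mF \mF^\top) \preceq \mY$, where $\mY = \mF \mF^\top + \mT$. Let $\hat f$
be realized by the WFA with weights
\begin{equation}\label{eq:weights}
\hazero = \mF^\top \bzero \enspace, \qquad
\hainf = \mF^\top \mY^+ \binf \enspace, \qquad
\hA_\sigma = \mF^\top \mY^+ \B_\sigma \mF \enspace.
\end{equation}
Then $\norm{f - \hat f}_2^2 \leq \tr(\mD^2 \mT)$.
\end{lemma}
\begin{proof}
Put $\mN = [\binf, \B_{\sigma_1} \mF, \ldots, \B_{\sigma_k} \mF]$ and
$\mG = [\mF, \mT^{1/2}]$, so that $\mN \mN^\top \preceq \mY = \mG \mG^\top$. Let
$\mC = \mG^\top \mY^+ \mN$. The range of $\mN$ lies in that of $\mY$, so
$\mG \mC = \mN$. Moreover,
\begin{equation*}
\norm{\mC}^2 = \norm{\mN^\top \mY^+ \mN}
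= \norm{(\mY^+)^{1/2} \mN \mN^\top (\mY^+)^{1/2}} \leq 1 \enspace.
\end{equation*}
The first $\hn$ rows of $\mC$ form the matrix
$[\hainf, \hA_{\sigma_1}, \ldots, \hA_{\sigma_k}]$.

Define the row vectors $\vz_p = \vh_p^\top \mF - \hazero^\top \hA_p$, and note
that $\vz_\lambda = \mzero$. For every string $p$,
\begin{align*}
[\vz_p, \; \vh_p^\top \mT^{1/2}] \, \mC
&= \vh_p^\top \mN - \hazero^\top \hA_p \,
[\hainf, \hA_{\sigma_1}, \ldots, \hA_{\sigma_k}] \\
&= [f(p) - \hat f(p), \; \vz_{p \sigma_1}, \ldots, \vz_{p \sigma_k}] \enspace.
\end{align*}
Since $\norm{\mC} \leq 1$, it follows that
\begin{equation*}
(f(p) - \hat f(p))^2 + \sum_\sigma \norm{\vz_{p\sigma}}^2
\leq \norm{\vz_p}^2 + \vh_p^\top \mT \vh_p \enspace.
\end{equation*}
Sum this over $|p| \leq t$. Each term $\norm{\vz_p}^2$ on the right is zero or
also occurs on the left. By \eqref{eq:gram} we obtain
$\sum_{|p| \leq t} (f(p) - \hat f(p))^2 \leq \tr(\mD^2 \mT)$ for every $t$.
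\end{proof}

The choice $\mF = \mPi^\top$ and $\mT = \mI - \mPi^\top \mPi$ recovers
\eqref{eq:bpp19}. It charges nothing to the first $\hn$ singular values, but it
has $\tr(\mT) = n - \hn$. The second step finds a solution that keeps the first
property and turns the matrix inequality into an equality. This forces the trace
of $\mT$ to be small.

\begin{lemma}\label{lem:fixed}
There is a symmetric matrix $\mX$ of rank at most $\hn$ with
$\mzero \preceq \mX \preceq \cE(\mX) \preceq \mI$, such that
$\mT = \cE(\mX) - \mX$ satisfies $\mPi \mT \mPi^\top = \mzero$ and
$\tr(\mT) \leq m_{\hn}(f)$.
\end{lemma}
\begin{proof}
The set $\mathcal{K} = \{\mX : \mzero \preceq \mX \preceq \mI\}$ is compact and
convex, and $\cE$ maps it into itself by \eqref{eq:stein}. For $\eta > 0$ and
$\mY \in \mathcal{K}$, consider the regularized Nystr\"om approximation (cf.\
\cite{WS01})
\begin{equation*}
\Phi_\eta(\mY) = \mY \mPi^\top (\mPi \mY \mPi^\top + \eta \mI)^{-1} \mPi \mY
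\enspace.
\end{equation*}
It is continuous in $\mY$ and has rank at most $\hn$. With
$\mK = \mPi \mY^{1/2}$ it equals
$\mY^{1/2} \mK^\top (\mK \mK^\top + \eta \mI)^{-1} \mK \mY^{1/2}$, which shows
that $\mzero \preceq \Phi_\eta(\mY) \preceq \mY$. Writing
$\mY_1 = \mPi \mY \mPi^\top$, we also have
\begin{equation*}
\mPi (\mY - \Phi_\eta(\mY)) \mPi^\top = \eta \mY_1 (\mY_1 + \eta \mI)^{-1}
\preceq \eta \mI \enspace.
\end{equation*}

By Brouwer's theorem, $\Phi_\eta \circ \cE$ has a fixed point
$\mX_\eta \in \mathcal{K}$. It satisfies
\begin{equation*}
\rank(\mX_\eta) \leq \hn \enspace, \qquad
\mX_\eta \preceq \cE(\mX_\eta) \enspace, \qquad
\mPi (\cE(\mX_\eta) - \mX_\eta) \mPi^\top \preceq \eta \mI \enspace.
\end{equation*}
Let $\mX$ be a limit point of $\mX_\eta$ as $\eta \to 0$. These conditions pass
to the limit and give every claim except the one about the trace. For that one,
we compute
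\begin{equation*}
\tr(\mT) = \norm{\binf}^2 + \tr((\mGa - \mI) \mX) \enspace.
\end{equation*}
The first term is at most $1$. In an orthonormal eigenbasis of $\mGa$, the
diagonal entries of $\mX$ lie in $[0,1]$ and add up to $\tr(\mX) \leq \hn$. By
\eqref{eq:knapsack}, the second term is at most
$\sum_{i \leq \hn} (\gamma_i - 1)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mX$ and $\mT$ from Lemma~\ref{lem:fixed}, and write $\mX = \mF \mF^\top$
with $\mF \in \R^{n \times \hn}$. Lemma~\ref{lem:certificate} gives a WFA with
$\hn$ states and squared error at most $\sum_i \sval_i^2 \, \mT(i,i)$. The
entries $\mT(i,i)$ lie in $[0,1]$, vanish for $i \leq \hn$, and add up to at most
$m$. By \eqref{eq:knapsack} the sum is at most $W(m)$. The second inequality
follows from Proposition~\ref{prop:branching}(1).
\end{proof}

\subsection{Efficient Algorithms}

The proof above does not give an efficient way to find $\mX$. We can, however,
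replace the rank constraint by a linear penalty. This leads to the semidefinite
program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize} \quad & \tr(\mD^2 \mT) + \sum_{i > \hn} \sval_i^2 \, \mX(i,i) \\
\text{subject to} \quad & \mzero \preceq \mX \preceq \mI \enspace, \quad
\mzero \preceq \mT \preceq 2 \mI \enspace, \quad
\cE(\mX) \preceq \mX + \mT \enspace.
\end{aligned}
\end{equation}
Algorithm~\ref{alg:sdp} solves it and rounds the solution.

\begin{algorithm}
\DontPrintSemicolon
\caption{\FuncSty{WindowReduction}}\label{alg:sdp}
\KwIn{A minimal WFA with $n$ states for $f \in \ltworat$, a size $0 < \hn < n$,
an accuracy $0 < \eta < 1$}
\KwOut{A WFA with $\hn$ states}
Compute the SVA of $f$ and rescale it as in \eqref{eq:rescale}\;
Find a feasible point $(\mX,\mT)$ of \eqref{eq:sdp} with value within
$\eta \sval_1^2$ of the minimum\;
Set $\mF = \mX \mPi^\top ((\mPi \mX \mPi^\top)^+)^{1/2}$ and $\mY = \mX + \mT$\;
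\KwRet{the WFA with weights \eqref{eq:weights}}\;
\end{algorithm}

\begin{theorem}\label{thm:sdp}
Let $f \in \ltworat$ have rank $n$, let $0 < \hn < n$, and let $m = m_{\hn}(f)$.
Algorithm~\ref{alg:sdp} runs in time polynomial in $n$, $k$ and $\log(1/\eta)$,
and its output realizes a series $\hat f$ with
\begin{equation*}
\norm{f - \hat f}_2^2 \leq W(m + \hn) + \eta \sval_1^2 \enspace.
\end{equation*}
\end{theorem}
\begin{proof}
The pair from Lemma~\ref{lem:fixed} is feasible, with value
$\sum_{i > \hn} \sval_i^2 \, \cE(\mX)(i,i)$. For this pair
$\mzero \preceq \cE(\mX) \preceq \mI$ and $\tr \cE(\mX) \leq m + \hn$. By
\eqref{eq:knapsack}, the minimum of \eqref{eq:sdp} is at most $W(m + \hn)$.

Now let $(\mX,\mT)$ be any feasible pair, and let $\mF$ be as in the algorithm.
With $\mK = \mPi \mX^{1/2}$ we have
$\mF \mF^\top = \mX^{1/2} \mK^\top (\mK \mK^\top)^+ \mK \mX^{1/2}$, where
$\mK^\top (\mK \mK^\top)^+ \mK$ is an orthogonal projection. So
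$\mS = \mX - \mF \mF^\top$ satisfies $\mzero \preceq \mS \preceq \mX$ and
$\mPi \mS \mPi^\top = \mzero$. In addition,
\begin{equation*}
\cE(\mF \mF^\top) \preceq \cE(\mX) \preceq \mF \mF^\top + (\mT + \mS) = \mY
\enspace.
\end{equation*}
By Lemma~\ref{lem:certificate} the squared error is at most
$\tr(\mD^2 (\mT + \mS))$, which is at most the value of $(\mX,\mT)$.

Finally, the feasible set has Frobenius diameter $O(\sqrt{n})$. It contains all
symmetric pairs with $\norm{\mX - \mI/2} \leq 1/4$ and
$\norm{\mT - \mI} \leq 1/4$, because these satisfy
$\cE(\mX) \preceq \mI \preceq \mX + \mT$. On the feasible set the objective lies
between $0$ and $3 n \sval_1^2$. The ellipsoid method \cite{GLS} therefore
performs the second step in the stated time.
\end{proof}

Since $W$ is concave and $W(0) = 0$, we have $W(m + \hn) \leq (1 + \hn/m) W(m)$.
So Algorithm~\ref{alg:sdp} loses little when $m$ is at least of order $\hn$. The
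next theorem addresses the opposite case, and it applies to the algorithm of
\cite{BPP15} without any change.

\begin{theorem}\label{thm:trunc}
Let $f \in \ltworat$ have rank $n$, let $0 < \hn < n$, and let $m = m_{\hn}(f)$.
The series $\hat f$ obtained by truncating the SVA of $f$ to its first $\hn$
states satisfies
\begin{equation*}
\norm{f - \hat f}_2^2 \leq 32 \, m \, \sval_{\hn+1}^2
+ \frac{8 (m-1)}{\hn} \left( \sval_{\hn+1}^2 + \cdots + \sval_n^2 \right)
\enspace.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. It bounds the error by the value at the
origin of a rational function with no poles in the closed unit disc, and then
uses $\mGa$ to bound this function on the unit circle.

Theorem~\ref{thm:trunc} improves on \eqref{eq:bpp19} when $m$ is small compared
with $\hn$ and the tail is large compared with $m \sval_{\hn+1}^2$. Combining it
with Proposition~\ref{prop:branching}(3) gives the following example.

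\begin{corollary}\label{cor:commutative}
Let $f \in \ltworat$ be commutative, with $\sval_i \leq i^{-r}$ for all $i$ and
some $r > 1/2$. For $0 < \hn < \rank(f)$, the truncated SVA satisfies
$\norm{f - \hat f}_2^2 \leq c_{k,r} \, \hn^{1 - 2r - 1/k}$, where $c_{k,r}$
depends only on $k$ and $r$.
\end{corollary}

Under the same hypotheses, \eqref{eq:bpp19} gives only $O(\hn^{1-2r})$.

\section{Technical Discussions}\label{sec:discuss}

We examine two aspects of Theorem~\ref{thm:main}: whether the window can be
replaced by anything smaller, and whether $f$ has to be rational.

\subsection{Optimality of the Window}

The next theorem shows that, for any prescribed tail, the best error can come
arbitrarily close to the window.

\begin{theorem}\label{thm:sharp}
Let $k, \hn \geq 1$, and let $m$ be an integer with $1 \leq m \leq (k-1)\hn + 1$.
Let $t_1 \geq \cdots \geq t_N \geq 0$ with $N \geq m$ and $t_1 > 0$, and put
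$t_j = 0$ for $j > N$. For every $\delta > 0$ there is a nonnegative
$f \in \lonerat$ over $k$ letters such that:
\begin{enumerate}
\item $\hn < \rank(f) \leq 2\hn + N$, and $|\sval_{\hn+j} - t_j| \leq \delta$ for
all $j \geq 1$;
\item $m_{\hn}(f) \leq m$;
\item $\norm{f - g}_2^2 \geq t_1^2 + \cdots + t_m^2 - \delta$ for every series
$g$ of rank at most $\hn$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\delta < t_1$. Fix $a \in \Sigma$ and let
$L = \{a^i : 0 \leq i < \hn\}$. Consider the string $a^{\hn}$ and the strings
$a^i b$ with $0 \leq i < \hn$ and $b \in \Sigma \setminus \{a\}$. There are
$(k-1)\hn + 1$ of them. Call them $p_1 = a^{\hn}, p_2, \ldots$, and let $s_j$ be
the reversal of $p_j$. A string outside $L$ has exactly one $p_i$ as a prefix and
exactly one $s_j$ as a suffix. In particular, $(i,x,j) \mapsto p_i x s_j$ is
injective.

For $0 \leq \rho < 1$, let $u_\rho \in \ell^2$ be the unit vector supported on
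$a^\star$ with $u_\rho(a^i) = \sqrt{1-\rho^2} \, \rho^i$. The series
$y_\rho = \sqrt{1-\rho^2} \, u_\rho$ has Hankel matrix $u_\rho u_\rho^\top$, and
$y_0$ is the indicator function of $\lambda$. Set
\begin{equation*}
z_1 = t_1 y_0 + \sum_{j = m+1}^N t_j y_{\rho_j} \enspace, \qquad
z_j = t_j y_0 \quad (2 \leq j \leq m) \enspace.
\end{equation*}
For fixed $\rho$ we have $\langle u_\rho, u_{\rho'} \rangle \to 0$ as
$\rho' \to 1$. Choosing the $\rho_j$ one after another, we can make
$u_0, u_{\rho_{m+1}}, \ldots, u_{\rho_N}$ as close to orthonormal as we wish. Fix
them so that, for every $j$, the $j$th singular value of
$\diag(\mH_{z_1}, \ldots, \mH_{z_m})$ is within $\delta/2$ of $t_j$.

Define $z(p_j x s_j) = z_j(x)$ for $j \leq m$, and $z = 0$ on all other strings.
For a large number $M$, let $f$ be obtained from $z$ by adding $M$ to the value
at $a^{\hn-1}$. Then $f$ is nonnegative and summable. Split the rows and columns
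of $\mH_f$ into $L$ and its complement:
\begin{equation*}
\mH_f = \begin{bmatrix} M \mJ + \mZ_{11} & \mZ_{12} \\ \mZ_{21} & \mZ_{22}
\end{bmatrix} \enspace.
\end{equation*}
Here $\mJ$ is the antidiagonal permutation matrix of size $\hn$, and the
$\mZ_{ij}$ are the blocks of $\mH_z$. The entry of $\mZ_{22}$ in row $p_i x$ and
column $x' s_j$ is $z_j(x x')$ if $i = j \leq m$, and zero otherwise. Thus, apart
from zero rows and columns, $\mZ_{22} = \diag(\mH_{z_1}, \ldots, \mH_{z_m})$.
This matrix has rank at most $N$. So $z$ and $f$ have rank at most $2\hn + N$,
and all the blocks are bounded.

\emph{Singular values.} Put $\mK = M \mJ + \mZ_{11}$, so that
$\norm{\mK^{-1}} = O(1/M)$ as $M \to \infty$. We have
\begin{equation*}
\mH_f =
\begin{bmatrix} \mI & \mzero \\ \mZ_{21} \mK^{-1} & \mI \end{bmatrix}
\begin{bmatrix} \mK & \mzero \\ \mzero & \mZ_{22} - \mZ_{21} \mK^{-1} \mZ_{12}
\end{bmatrix}
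\begin{bmatrix} \mI & \mK^{-1} \mZ_{12} \\ \mzero & \mI \end{bmatrix} \enspace.
\end{equation*}
The outer factors tend to the identity in norm, so they change each singular
value by a factor $1 + o(1)$. The $\hn$ singular values of $\mK$ tend to
infinity, and the other diagonal block tends to $\mZ_{22}$. Hence
$\sval_{\hn+j}$ tends to the $j$th singular value of $\mZ_{22}$. Only finitely
many of these are nonzero, so the first claim holds for large $M$.

\emph{Branching.} The support of $f$ lies in the suffix-closed set consisting of
$a^\star$ and the suffixes of $p_2 s_2, \ldots, p_m s_m$. For $a^\star$ alone,
$\sum_s (\deg(s) - 1)_+ = 0$. Adding the suffixes of one string increases this
sum by at most one. The second claim now follows from
Proposition~\ref{prop:branching}(2).

\emph{Error.} Let $\rank(g) \leq \hn$. We may assume
$\norm{f - g}_2^2 \leq t_1^2 + \cdots + t_m^2$. For $j \leq m$, take the
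submatrix of $\mH_g$ with rows $L \cup \{p_j\}$ and columns $L \cup \{s_j\}$. It
has size $\hn + 1$ and is therefore singular. It differs from $\diag(M\mJ, 0)$ by
a matrix whose entries are bounded independently of $M$ and $g$. For large $M$
its leading block has an inverse of norm $O(1/M)$, and the Schur complement of
this block vanishes. This gives $g(p_j s_j) = O(1/M)$, uniformly in $g$. The
strings $p_j s_j$ are distinct and $f(p_j s_j) \geq t_j$, so the third claim
holds for large $M$.
\end{proof}

Consequently, for integer $m$ in this range, $W(m)$ is the smallest continuous
function of the discarded singular values that bounds the optimal squared error
of all series with branching number at most $m$. In particular,
\eqref{eq:alphabet} is optimal for each alphabet. No term can be dropped from it
and no coefficient can be lowered. By homogeneity, this remains so for
probability distributions.

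The count $(k-1)\hn + 1$ of the strings $p_j$ is an instance of the
Schreier--Lewin formula for the rank of a right ideal of codimension $\hn$ in a
free algebra \cite{Lewin}. The trace computation in Lemma~\ref{lem:fixed} can be
seen as an analytic version of this count.

\subsection{The Rationality Assumption}

The right-hand side of \eqref{eq:alphabet} has a number of terms independent of
$n$, which allows us to pass to infinite rank. If $\mH_f$ is bounded, let
$\sval_i$ be its distance in operator norm from the operators of rank less than
$i$. This agrees with the earlier definition for rational $f$. By Schur's test,
$\mH_f$ is bounded for every $f \in \ell^1$, and so for every probability
distribution on $\sstar$.

\begin{corollary}\label{cor:bounded}
Let $f : \sstar \to \R$ have a bounded Hankel matrix, and let $\hn \geq 1$. Then
some WFA with $\hn$ states realizes a series $\hat f$ satisfying
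\eqref{eq:alphabet}.
\end{corollary}
\begin{proof}
The series $f$ is a column of $\mH_f$, so $f \in \ell^2$. For $0 < \rho < 1$,
replacing $f(x)$ by $\rho^{|x|} f(x)$ multiplies $\mH_f$ on both sides by a
diagonal contraction, and so increases no $\sval_i$. If we then delete the values
on strings longer than $t$, the Hankel matrix changes by a matrix of squared
Frobenius norm $\sum_{|x| > t} (|x|+1) \rho^{2|x|} f(x)^2$. This tends to zero as
$t \to \infty$. Hence there are finitely supported series $f_l$ converging
pointwise to $f$ with $\sval_i(f_l) \leq \sval_i(f) + 1/l$ for all $i$.

Let $\hat f_l$ be given by Theorem~\ref{thm:main}, or let $\hat f_l = f_l$ if
$\rank(f_l) \leq \hn$. The differences $f_l - \hat f_l$ are bounded in $\ell^2$,
so a subsequence of $\hat f_l$ converges pointwise to some $\hat f$. All minors
of $\mH_{\hat f}$ of size $\hn + 1$ vanish, so $\rank(\hat f) \leq \hn$. Fatou's
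lemma gives \eqref{eq:alphabet}.
\end{proof}

This bound is finite even when $\sum_i \sval_i^2$ diverges.

\section{Conclusions and Future Work}\label{sec:conclusion}

We have determined the best bound on the $\ell^2$ error of approximate
minimization in terms of the alphabet size, the number of states, and the
discarded Hankel singular values. We have also shown that the role of the
alphabet is played more accurately by the branching number. This invariant enters
the error of SVA truncation as well, and it yields faster rates for commutative
series.

The main open question is algorithmic. We do not know whether, for $k \geq 2$, an
automaton with $\hn$ states and squared error at most $W(m)$ can be found in
polynomial time. We also do not know whether the second term in
Theorem~\ref{thm:trunc} is needed, or whether the exponent in
Corollary~\ref{cor:commutative} is optimal. Finally, the examples in
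Theorem~\ref{thm:sharp} have a large gap between $\sval_{\hn}$ and
$\sval_{\hn+1}$, so a bound that also uses the retained singular values could be
smaller when there is no such gap.

\appendix

\section{Proof of Theorem~\ref{thm:trunc}}\label{sec:proof}

Write $\mQ = \mD^2$, $q_i = \sval_i^2$, $\theta = q_{\hn+1}$, and
$\mP = \mPi^\top \mPi$. Some matrices below are complex, and $\top$ always means
transposition without conjugation. Define
\begin{equation*}
\partial(\mG) = \mG - \sum_\sigma \B_\sigma^\top \mG \B_\sigma \enspace.
\end{equation*}
Then $\partial(\mI) = \mI - \mGa$, and $\partial(\mQ) = \bzero \bzero^\top$ by
\eqref{eq:stein}. For all $n \times n$ matrices $\mG$ and $\mM$, cyclicity of the
trace gives
\begin{equation}\label{eq:duality}
\tr\big( \mG (\cE(\mM) - \mM) \big)
= \binf^\top \mG \binf - \tr(\partial(\mG) \mM) \enspace.
\end{equation}

The rescaling \eqref{eq:rescale} is diagonal and so commutes with truncation.
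Hence $\hat f(s) = \bzero^\top \hat\vv_s$, where $\hat\vv_\lambda = \mP \binf$
and $\hat\vv_{\sigma s} = \mP \B_\sigma \hat\vv_s$. We first express the error
through the correlation between these vectors and the $\vv_s$.

\begin{lemma}\label{lem:cross}
The sum $\mY = \sum_s \vv_s \hat\vv_s^\top$ converges and $\norm{\mY} \leq 1$.
The first $\hn$ columns of $\mZ = \cE(\mY) - \mY$ vanish, and
$\norm{f - \hat f}_2^2 \leq 2 \tr(\mQ \mZ)$.
\end{lemma}
\begin{proof}
The matrices $\mX_t = \sum_{|s| < t} \hat\vv_s \hat\vv_s^\top$ satisfy
$\mX_0 = \mzero$ and $\mX_{t+1} = \mP \cE(\mX_t) \mP$. By induction
$\mX_t \preceq \mI$, so they increase to a limit $\mX \preceq \mI$ with
$\mX = \mP \cE(\mX) \mP$. By \eqref{eq:gram} and the Cauchy--Schwarz inequality,
the sum defining $\mY$ converges absolutely and $\norm{\mY} \leq 1$. Splitting
off the first letter of $s$ gives $\mY = \cE(\mY) \mP$, so
$\mZ = \cE(\mY)(\mI - \mP)$.

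Now apply \eqref{eq:duality} with $\mG = \mQ$, noting that
$\binf^\top \mQ \binf = \norm{f}_2^2$ by \eqref{eq:gram}. The choices $\mM = \mX$
and $\mM = \mY$ give
\begin{equation*}
\norm{f}_2^2 - \norm{\hat f}_2^2 = \sum_{i > \hn} q_i \, \cE(\mX)(i,i) \geq 0
\enspace, \qquad
\norm{f}_2^2 - \langle f, \hat f \rangle = \tr(\mQ \mZ) \enspace.
\end{equation*}
Therefore $\norm{f - \hat f}_2^2 \leq 2 \norm{f}_2^2 - 2 \langle f, \hat f
\rangle = 2 \tr(\mQ \mZ)$.
\end{proof}

For complex $\zeta$ such that $\mQ + \zeta \mI$ is invertible, define the
diagonal matrices
\begin{equation*}
\mR_\zeta = (\mQ + \zeta \mI)^{-1} \enspace, \qquad
\mG_\zeta = \mQ \mR_\zeta = \mI - \zeta \mR_\zeta \enspace.
\end{equation*}
For $\zeta > 0$, the matrix $\zeta \mG_\zeta$ is the parallel sum of $\mQ$ and
$\zeta \mI$ in the sense of \cite{AD69}. The next identity is a form of the
concavity of parallel sums, with an explicit remainder. Let
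$\mC_\sigma = \mQ \B_\sigma - \B_\sigma \mQ$.

\begin{lemma}\label{lem:identity}
We have
\begin{equation*}
\partial(\mG_\zeta) = \zeta \mR_\zeta \bzero \bzero^\top \mR_\zeta
+ \mG_\zeta (\mI - \mGa) \mG_\zeta
+ \zeta \sum_\sigma \mR_\zeta \mC_\sigma^\top \mR_\zeta \mC_\sigma \mR_\zeta
\enspace.
\end{equation*}
\end{lemma}
\begin{proof}
Fix a letter, drop the subscripts, and put $\mS = \mQ + \zeta \mI$. Since
$\mC = \mS \B - \B \mS$, we have $\mC \mR = \mS \B \mR - \B$. Therefore
\begin{align*}
\zeta \mR \mC^\top \mR \mC \mR
&= \zeta \left( \mR \B^\top \mS \B \mR - \mR \B^\top \B - \B^\top \B \mR
+ \B^\top \mR \B \right) \\
&= \zeta \mR \B^\top \mQ \B \mR + \mG \B^\top \B \mG - \B^\top \mG \B \enspace.
\end{align*}
Sum over the letters and use $\mG = \zeta \mR \mQ \mR + \mG^2$. This yields
\begin{equation*}
\zeta \sum_\sigma \mR \mC_\sigma^\top \mR \mC_\sigma \mR
= \partial(\mG) - \zeta \mR \, \partial(\mQ) \mR - \mG \, \partial(\mI) \mG
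\enspace,
\end{equation*}
which is the claim.
\end{proof}

Let $\mGa - \mI = \mE_+ - \mE_-$ be the decomposition into positive and negative
parts, and put $\tau = \tr(\mE_+ \mG_\theta^2)$. At $\zeta = \theta$, the only
part of the identity that is not positive semidefinite comes from $\mE_+$. This
lets us bound all the parts in terms of $\tau$, first at $\theta$ and then on the
circle $|\zeta| = \theta$.

\begin{lemma}\label{lem:circle}
Let $|w| = 1$, $w \neq -1$, and $\zeta = \theta / w$. Then
$|1 + w|^3 \, |\tr(\mG_\zeta \mZ)| \leq 16 (1 + \tau)$.
\end{lemma}
\begin{proof}
Let $|\mR_\zeta|$ be the entrywise modulus of $\mR_\zeta$, and define
\begin{equation*}
a(\zeta) = \theta \norm{\mR_\zeta \bzero}^2 + \normf{\mE_-^{1/2} \mG_\zeta}^2
+ \theta \sum_\sigma \normf{\, |\mR_\zeta|^{1/2} \mC_\sigma \mR_\zeta}^2
\enspace, \qquad
b(\zeta) = \normf{\mE_+^{1/2} \mG_\zeta}^2 \enspace.
\end{equation*}
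We have $\normtr{\mM^\top \mJ \mM} \leq \normf{\mM}^2$ whenever $\mJ$ is unitary.
Applying this to each part of Lemma~\ref{lem:identity} gives
$\normtr{\partial(\mG_\zeta)} \leq a(\zeta) + b(\zeta)$.

At $\theta$ we have $b(\theta) = \tau$. Take traces in Lemma~\ref{lem:identity},
and use \eqref{eq:duality} with $\mM = \mI$, to get
\begin{equation*}
a(\theta) - b(\theta) = \tr \partial(\mG_\theta)
= \binf^\top \mG_\theta \binf \leq 1 \enspace.
\end{equation*}
Hence $a(\theta) + b(\theta) \leq 1 + 2\tau$.

Write $w = e^{\mathrm{i} \varphi}$ with $|\varphi| < \pi$, and let
$\kappa = \cos(\varphi/2) = |1 + w|/2 \in (0,1]$. For $q \geq 0$,
\begin{equation*}
|q + \zeta| = |q e^{\mathrm{i}\varphi/2} + \theta e^{-\mathrm{i}\varphi/2}|
\geq \kappa (q + \theta) \enspace.
\end{equation*}
So each entry of $\mR_\zeta$ or $\mG_\zeta$ has modulus at most $\kappa^{-1}$
times the corresponding entry of $\mR_\theta$ or $\mG_\theta$. In $a$ and $b$
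these diagonal matrices only rescale rows and columns of fixed matrices. It
follows that
\begin{equation*}
\normtr{\partial(\mG_\zeta)} \leq a(\zeta) + b(\zeta)
\leq \kappa^{-3} (1 + 2\tau) \enspace.
\end{equation*}
Also $|\binf^\top \mG_\zeta \binf| \leq \kappa^{-1} \leq \kappa^{-3}$. Since
$\norm{\mY} \leq 1$, equation \eqref{eq:duality} with $\mM = \mY$ gives
$|\tr(\mG_\zeta \mZ)| \leq \kappa^{-3} (2 + 2\tau)$, as required.
\end{proof}

To finish the proof of the theorem, consider the rational function
\begin{equation*}
\psi(w) = (1 + w)^3 \sum_{i > \hn} \frac{q_i \, \mZ(i,i)}{\theta + q_i w}
\enspace.
\end{equation*}
Since $q_i \leq \theta$ for $i > \hn$, the only possible pole of the sum in the
closed unit disc is a simple pole at $w = -1$, and the factor $(1+w)^3$ cancels
it. By Lemma~\ref{lem:cross}, $\mZ(i,i) = 0$ for $i \leq \hn$. Hence
$\psi(0) = \tr(\mQ \mZ)/\theta$, and
$\psi(w) = (1+w)^3 \, w^{-1} \tr(\mG_{\theta/w} \mZ)$ for $|w| = 1$, $w \neq -1$.
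Lemma~\ref{lem:circle} and the maximum modulus principle give
$|\psi(0)| \leq 16(1 + \tau)$. By Lemma~\ref{lem:cross},
\begin{equation}\label{eq:tau}
\norm{f - \hat f}_2^2 \leq 32 \, \theta \, (1 + \tau) \enspace.
\end{equation}

It remains to bound $\tau$. By von Neumann's trace inequality,
\begin{equation*}
\tau \leq \sum_{i=1}^n (\gamma_i - 1)_+ \left( \frac{q_i}{q_i + \theta}
\right)^2 \enspace.
\end{equation*}
The terms with $i \leq \hn$ add up to at most $m - 1$. For $i > \hn$ we have
$(\gamma_i - 1)_+ \leq (m-1)/\hn$, because the $\gamma_i$ are non-increasing, and
we have $(q_i + \theta)^2 \geq 4 q_i \theta$. Thus
\begin{equation*}
1 + \tau \leq m + \frac{m-1}{4 \hn \theta} \sum_{i > \hn} q_i \enspace.
\end{equation*}
Substituting this into \eqref{eq:tau} proves Theorem~\ref{thm:trunc}. \qed

\end{document}
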